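# A Short Proof of the Cheng–Lin Rate of Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose $Y_i=g(x_i)+e_i$ is observed at fixed points $0\le x_1\le\dots\le x_n\le 1$ with largest spacing $\delta_n$ and $x_n\to1$. Let $g$ be Lipschitz of order $\alpha$, and let the errors be iid with mean zero, finite variance and a finite absolute moment of order $p>1$. Let $g_{1n}$ be the estimator of Cheng and Lin (1979), with bandwidth $a_n\to0$ and any bounded, compactly supported probability density as kernel. It is shown that, for $0<a\le b<1$, with probability one,

$$\sup_{a\le x\le b}|g_{1n}(x)-g(x)|=O\Big(\delta_n^\alpha+a_n^\alpha+\Big(\frac{\delta_n\log n}{a_n}\Big)^{1/2}+\frac{n^{1/p}\delta_n\log n}{a_n}\Big).$$

The main theorem of Cheng and Lin, with its conditions in the form used in their proof, follows in one line. Their Lipschitz condition on the kernel and one of their four rate conditions are not needed. The proof applies the fundamental theorem of calculus to the exponential of the error process. It uses no grid, no truncated variables and no quoted concentration inequality.

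*AMS subject classifications:* Primary 62G08; Secondary 60F15.

*Key words and phrases:* Fixed design; kernel estimator; maximal inequality; strong uniform convergence.

## 1. Introduction

Let $e_1,e_2,\dots$ be an iid sequence with mean zero and variance $\sigma^2<\infty$. For each $n$ one observes

$$Y_i=g(x_i)+e_i,\qquad i=1,\dots,n,$$

at nonrandom points $0=x_0\le x_1\le\dots\le x_n\le1$, which may depend on $n$. Put $\delta_n=\max_i(x_i-x_{i-1})$. The design is assumed to fill out the interval, in the sense that $x_n\to1$.

Kernel estimation of $g$ in this model goes back to Priestley and Chao (1972). Cheng and Lin (1979) studied the estimator (1.1) below, which was also introduced by Gasser and Müller (1979). Their main result, Theorem 4, gives its rate of strong uniform convergence. Their proof truncates and recenters the errors, applies an exponential inequality at each point of a grid, and then estimates four remainders. Two come from moving off the grid and two from undoing the truncation.

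Grids and Lipschitz kernels are also used in later work that allows dependent data, such as El Machkouri (2007), Hansen (2008), and Matsuoka and Torrent (2026). For random designs there are approaches through deeper results, namely strong approximation (Mack and Silverman (1982)) and empirical process inequalities (Einmahl and Mason (2005)). Fixed design rates with the factor $(\log n)^{1/2}$ are known under related conditions; see Müller and Stadtmüller (1987). The contribution of this note is the proof.

Two observations remove all four remainders. First, on the event that no error is large, the exponential of the error process is at most a product of positive quadratics in the *original* errors, and the mean of that product is explicit. Second, the supremum of the exponential is at most one plus its total variation, and each weight of the estimator has total variation at most 2, whatever the kernel, bandwidth and design.

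Both devices have classical antecedents. Splitting on the event that all summands are small is the method of Fuk and Nagaev (1971). Salem and Zygmund (1954) bounded the maximum of a random trigonometric polynomial by integrating its exponential and controlling its derivative. The bound of a supremum by the integral of a derivative is the one-dimensional Sobolev inequality.

Section 2 contains the whole proof. Section 3 compares the hypotheses with those of Cheng and Lin.

The estimator is defined as follows. Let $k$ be a bounded probability density vanishing outside $[-L,L]$, let $K$ be its cdf, and let $0<a_n\to0$. Then

$$g_{1n}(x)=\sum_{i=1}^n w_i(x)Y_i, \tag{1.1}$$

where

$$w_i(x)=\int_{x_{i-1}}^{x_i}\frac1{a_n}k\Big(\frac{x-z}{a_n}\Big)dz=K\Big(\frac{x-x_{i-1}}{a_n}\Big)-K\Big(\frac{x-x_i}{a_n}\Big). \tag{1.2}$$

These assumptions on the errors, design, kernel and bandwidth are in force in Section 2.

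## 2. Rate of Strong Uniform Convergence

We write

(I) $Z_n(x)=g_{1n}(x)-Eg_{1n}(x)=\sum_{i=1}^n w_i(x)e_i$;

(II) $\|f\|=\sup_{x\in\mathbb R}|f(x)|$ and $\|f\|_{[a,b]}=\sup_{a\le x\le b}|f(x)|$;

(III) $m_n=\|k\|\,\delta_n/a_n$;

(IV) $g\in\mathrm{Lip}(\alpha)$, where $\alpha>0$, if $|g(x)-g(y)|\le M|x-y|^\alpha$ on $[0,1]$ for some constant $M$.

By (1.2), each $w_i$ is Lipschitz with compact support, and $w_i'$ is almost everywhere the difference of two probability densities. Thus (1.2) gives

$$0\le w_i\le m_n,\qquad \sum_{i=1}^n w_i\le1,\qquad \int_{-\infty}^{\infty}|w_i'(x)|\,dx\le2. \tag{2.1}$$

The lemma uses nothing else about the weights.

**LEMMA 1.** *Let $T>0$ and $A=\{\max_{i\le n}|e_i|\le T\}$. For every real $\lambda$ with $|\lambda|m_nT\le1$,*

$$E\Big[I_A\sup_x\exp(\lambda Z_n(x))\Big]\le1+2n|\lambda|T\exp(\sigma^2\lambda^2m_n).$$

**PROOF.** The quadratic $1+u+u^2$ is positive for all real $u$. It is at least $\exp(u)$ for $|u|\le1$, because $\sum_{j\ge2}1/j!<1$. Fix $x$ and put $u_i=\lambda w_i(x)e_i$, so that $|u_i|\le1$ on $A$. By independence and (2.1),

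$$E\big[I_A\exp(\lambda Z_n(x))\big]\le E\prod_{i=1}^n(1+u_i+u_i^2)=\prod_{i=1}^n\big(1+\sigma^2\lambda^2w_i(x)^2\big)\le\exp(\sigma^2\lambda^2m_n). \tag{2.2}$$

The function $\exp(\lambda Z_n)$ is Lipschitz and equals 1 outside a compact set. Integrating its derivative gives, on $A$,

$$\sup_x\exp(\lambda Z_n(x))\le1+|\lambda|T\sum_{i=1}^n\int_{-\infty}^\infty|w_i'(x)|\exp(\lambda Z_n(x))\,dx.$$

Multiply by $I_A$, take expectations under the integral sign, and apply (2.2) and $\int|w_i'|\le2$. □

A choice of $T$ and $\lambda$ now yields the rate.

**THEOREM 1.** *In the setting of Section 1, let $g\in\mathrm{Lip}(\alpha)$ and $E|e_1|^p<\infty$ for some $p>1$. Put*

$$r_n=(m_n\log n)^{1/2}+n^{1/p}m_n\log n.$$

*Then, for $0<a\le b<1$, with probability one,*

$$\|g_{1n}-g\|_{[a,b]}\le M(La_n+\delta_n)^\alpha+(\sigma^2+4)\,r_n\qquad\text{for all large }n.$$

**PROOF.** Take $n\ge2$ so large that $[a-La_n,\,b+La_n]\subset[0,x_n]$. Then $\sum_iw_i=1$ on $[a,b]$, and in particular $nm_n\ge1$. Since $w_i(x)=0$ unless $|x_i-x|\le La_n+\delta_n$, we have for $x\in[a,b]$

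$$|Eg_{1n}(x)-g(x)|\le\sum_{i=1}^n w_i(x)|g(x_i)-g(x)|\le M(La_n+\delta_n)^\alpha. \tag{2.3}$$

Let $T=n^{1/p}$, $A_n=\{\max_{i\le n}|e_i|\le n^{1/p}\}$ and $\lambda=(\log n)/r_n$. Then $\lambda T\le1/m_n\le n$ and $\lambda^2m_n\le\log n$. Lemma 1 therefore applies to both $\lambda$ and $-\lambda$, with a bound of at most $3n^{\sigma^2+2}$. By Markov's inequality,

$$P\big(A_n\cap\{\|Z_n\|>(\sigma^2+4)r_n\}\big)\le2\cdot3n^{\sigma^2+2}\cdot n^{-\sigma^2-4}=6n^{-2}. \tag{2.4}$$

Also $\sum_iP(|e_i|>i^{1/p})\le E|e_1|^p<\infty$. By the Borel–Cantelli lemma, with probability one only finitely many of the events in (2.4) occur, and only finitely many $i$ have $|e_i|>i^{1/p}$. These finitely many $|e_i|$ are eventually below $n^{1/p}$, so $A_n$ holds for all large $n$. Hence $\|Z_n\|\le(\sigma^2+4)r_n$ for all large $n$. Adding (2.3) completes the proof. □

The next statement contains Theorem 4 of Cheng and Lin. The conditions keep their numbering.

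**THEOREM 2.** *In the setting of Section 1, let $g\in\mathrm{Lip}(\alpha)$ and $E|Y_1|^p<\infty$ for some $p>1$. Let $\gamma>0$ and $\beta_n\to\infty$, and suppose that*

(i) $n^\gamma(\delta_n^\alpha+a_n^\alpha)/(\beta_n\log n)\to0$;

(ii) $n^{2\gamma}\delta_n/(a_n\beta_n)=O(1)$;

(iv) $n^{\gamma+1/p}\delta_n/(a_n\beta_n^{1/2})=O(1)$.

*Then, for all $0<a\le b<1$,*

$$\frac{n^\gamma}{\beta_n\log n}\,\|g_{1n}-g\|_{[a,b]}\to0\qquad\text{with probability one.}$$

**PROOF.** Since $E|e_1|^p<\infty$, Theorem 1 applies. Condition (i) disposes of the bias term, and by (ii) and (iv),

$$\frac{n^\gamma r_n}{\beta_n\log n}=\Big(\frac{n^{2\gamma}m_n}{\beta_n}\Big)^{1/2}\frac1{(\beta_n\log n)^{1/2}}+\frac{n^{\gamma+1/p}m_n}{\beta_n^{1/2}}\cdot\frac1{\beta_n^{1/2}}\to0.\qquad\square$$

**REMARKS.** (a) Let $\alpha=1$, $p=3$, $a_n=n^{-1/3}$ and $\delta_n=O(n^{-1})$. Theorem 1 gives $\|g_{1n}-g\|_{[a,b]}=O(n^{-1/3}\log n)$ with probability one. This yields the example in the summary of Cheng and Lin, with no continuity assumption on $k$.

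(b) Finite variance is part of the model of Cheng and Lin, but when $1<p\le2$ Theorem 2 needs neither it nor (ii). In (2.2) use $1+u+|u|^p$, which is also positive everywhere and at least $\exp(u)$ for $|u|\le1$. With $T=n^{1/p}$ and $|\lambda|=1/(m_nT)$ we have $\sum_i|\lambda w_i|^p\le1$, so the bound in (2.2) becomes $\exp(E|e_1|^p)$. The rest of the argument then gives, with probability one, $\|Z_n\|\le4n^{1/p}m_n\log n$ for all large $n$. Thus (i) and (iv) suffice.

## 3. Comparison of the Hypotheses

Nothing in this section is used in the proof.

(a) *Conditions removed.* Cheng and Lin assume that $k$ is Lipschitz of some order $\beta$, which makes it bounded, and they impose a condition (iii) involving $\beta$. Both serve to control oscillation between grid points, and neither is needed here. They also require $o(1)$ in (ii) and the particular bound $(2\|k\|)^{-1}$ in (iv), where $O(1)$ is enough.

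(b) *The design.* The assumption $x_n\to1$ is tacit in their report, whose bias computation takes $\sum_iw_i(x)=1$ for $0<x<1$ and large $n$. It cannot be omitted: if $x_i=i/(2n)$ and $g\equiv1$, then $g_{1n}(3/4)=0$ for all large $n$.

(c) *The form of (ii) and (iv).* In the transcription of the report used for this note, these two conditions are garbled. They appear as

$$\text{(ii}'\text{)}\quad n^{2\gamma}\delta_n^\beta/(a_n^\beta\beta_n)=o(1),\qquad\qquad\text{(iv}'\text{)}\quad n^{\gamma+1/p}\delta_n^\beta/a_n^{1/2}\le(2\|k\|)^{-1}.$$

Theorem 2 uses the forms on which the original proof relies. That proof takes an exponential moment with parameter $n^\gamma/\beta_n^{1/2}$, for summands of total variance $O(\delta_n/a_n)$ and of size at most $2n^{1/p}\|k\|\delta_n/a_n$. These two bounds lead to (ii) and (iv), respectively.

Some correction is necessary, because the statement with (ii′) and (iv′) is false. Take

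$$g=0,\quad k(u)=(1-|u|)_+,\quad x_i=i/n,\quad a_n=n^{-1/2},\quad \beta_n=\log n,$$

with $\alpha=\beta=1$, $\gamma=1/4$ and $p=3$. Let the errors be symmetric with $P(|e_1|>t)=t^{-7/2}$ for $t\ge1$. All the transcribed conditions hold.

With probability tending to $1-\exp(-1/3)$, some $i$ with $1/3\le x_i\le2/3$ has $|e_i|>n^{2/7}$. Condition on the absolute values of the errors and choose such an $i$. Whatever the other signs, at least one of the two signs of $e_i$ gives

$$|Z_n(x_i)|\ge w_i(x_i)|e_i|\ge\tfrac12n^{-1/2}n^{2/7}.$$

Hence $n^{1/4}\|g_{1n}-g\|_{[1/3,\,2/3]}\ge\frac12n^{1/28}$ with probability bounded away from zero, and the conclusion fails.
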